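# Characterising strong commutativity in the distortion of lower probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent lower probability can be robustified by applying a transforming function to its values, or by applying that function to every element of its credal set. Strong commutativity means that both routes give the same set of probabilities. It is known to hold for vertical barrier models and 2-monotone lower probabilities on finite spaces. We consider general transforming functions on any space with at least four elements; on infinite spaces we work with finitely additive probabilities and functions that are continuous at 1. We prove that strong commutativity holds for all 2-monotone lower probabilities if and only if the function is convex, and that it is equivalent to 2-monotonicity if and only if the function is strictly convex. Apart from trivial functions, it holds for all coherent lower probabilities exactly when the space has four elements and the function is of vertical barrier type. For finite spaces and convex functions, we also give a necessary and sufficient condition on each individual lower probability.

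**Keywords.** Distortion models, Strong commutativity, 2-monotonicity, Vertical barrier model, Sandwich theorem

## 1. Introduction

A distortion model replaces a probability measure by a neighbourhood of it, so that inferences are protected against errors in its assessment. Many of these models arise by applying an increasing function to the probability of each event [2]. The vertical barrier models [3] are of this kind, and they include the linear vacuous, pari mutuel and total variation models.

When the initial model is itself imprecise there are two natural options. We may transform its lower probability, or we may distort each element of its credal set and take the union of the neighbourhoods, in the spirit of Moral's discounting [12]. The first is easy to compute and the second has a clear robust interpretation. Nieto-Barba, Montes and Miranda [13, 14] speak of *strong commutativity* when the two agree.

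Following their study of the total variation model [14], they proved in [13, Thms. 5.1, 6.1, 7.1] that on a finite space the vertical barrier models commute strongly with 2-monotone lower probabilities. The linear vacuous and pari mutuel cases are stated there for strictly positive lower probabilities. They also gave counterexamples without 2-monotonicity, and asked what remains true on infinite spaces.

We extend this theorem and establish its converses. The main result, Theorem 3.1, concerns spaces with at least four elements, finite or not. On infinite spaces, probabilities are finitely additive and transforming functions are continuous at 1. The theorem states that:

- the functions that commute with every 2-monotone lower probability are exactly the convex ones;
- the functions that commute with the 2-monotone lower probabilities and with no other coherent one are exactly the strictly convex ones;
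- the non-trivial functions that commute with every coherent lower probability are exactly the vertical barrier functions if the space has four elements, and there are none on larger spaces.

For finite spaces and convex functions we moreover characterise the individual pairs that commute (Theorem 5.2). The answer depends only on the intervals where the function is affine, on its zeros, and on whether it maps 1 to 1.

Several of our tools and ideas have precedents. The sufficiency of convexity is a short application of the sandwich theorem of Frank [6] and Kindler [9], so most of the work lies in the converse statements. For the linear vacuous model on a finite space, strong commutativity turns out to be Sharkey's largeness of the core [16]. In that special case, the threshold between four and five elements is due to Biswas, Parthasarathy, Potters and Voorneveld [1]. Proposition 6.1 is close to the work of Lehrer and Teper [10] on concave extensions of games over bounded domains. The flatness condition in Theorem 5.2 is a discrete relative of the concentration properties of Wang and Zitikis [19] and Huang [7], which govern the additivity of distortion risk measures under a precise probability. Finally, Van Oosten and Wang [17] give a distributionally robust representation of preferences based on a supermodular capacity, and Liu, Mao and Wang [11] characterise submodular capacities by the coherence of all their Choquet expected shortfalls.

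After the preliminaries in Section 2, we state the main theorem in Section 3. Sections 4, 5 and 6 develop its ingredients, dealing in turn with 2-monotone lower probabilities, general coherent ones, and vertical barrier models. Section 7 summarises the results, and the proofs are gathered in Appendix A.

## 2. Preliminaries

We refer to [4, 18] for background. Let $\mathcal X$ be a possibility space with at least two elements, endowed with an algebra of events $\mathcal A$ that contains the singletons. The set $\mathbb P(\mathcal X)$ of finitely additive probabilities on $\mathcal A$ is compact under eventwise convergence. Inequalities between set functions are meant eventwise. We write $I_A$ for the indicator of $A$ and $P(f)$ for the expectation of a gamble $f$.

A *lower probability* is a monotone map $\underline P:\mathcal A\to[0,1]$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its *credal set* is $\mathcal M(\underline P)=\{P\in\mathbb P(\mathcal X)\mid P\ge\underline P\}$. It is *coherent* if $\underline P(A)=\min_{P\in\mathcal M(\underline P)}P(A)$ for every event $A$, and then its natural extension is $\underline E(f)=\min_{P\in\mathcal M(\underline P)}P(f)$.

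A set function $v$ is *supermodular* if
$$v(C\cup D)+v(C\cap D)\ge v(C)+v(D)\quad\forall C,D\in\mathcal A,$$
and *submodular* if $-v$ is supermodular. A supermodular lower probability is called *2-monotone*, and it is always coherent. Belief functions are 2-monotone. We denote by $\mathsf{Mon}_2\subseteq\mathsf{Coh}$ the classes of 2-monotone and of coherent lower probabilities on $\mathcal X$.

We shall use two classical results for finite $\mathcal X$.

- **Chain property** [15]. If $\underline P$ is 2-monotone, then for every chain of events some $P\in\mathcal M(\underline P)$ agrees with $\underline P$ on that chain.
- **Sandwich theorem** [6]. If $v$ is supermodular, $w$ is submodular, $v\le w$ and $v(\emptyset)=w(\emptyset)=0$, then some additive set function $P$ satisfies $v\le P\le w$.

## 3. Strong commutativity

**Definition 3.1.** A *transforming function* is a non-decreasing map $\phi:[0,1]\to[0,1]$ with $\phi(t)\le t$ for all $t$. When $\mathcal X$ is infinite we also require continuity at 1. The *distortion* of $\underline P$ is the lower probability given by $\phi[\underline P](A)=\phi(\underline P(A))$ for $A\ne\mathcal X$ and $\phi[\underline P](\mathcal X)=1$.

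We call $\phi$ *trivial* if it is the identity or vanishes on $[0,1)$. The *vertical barrier functions* are
$$\phi_{(a,b)}(t)=\max\{bt+a,0\},\qquad a\le0,\quad b\ge0,\quad a+b\le1 .$$
They give the linear vacuous model when $a=0$, the pari mutuel model when $a+b=1$, and the total variation model when $b=1$.

**Definition 3.2** ([13, (P10)]). A coherent $\underline P$ *commutes strongly* with $\phi$ if
$$\mathcal M(\phi[\underline P])=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M(\phi[P]).\tag{1}$$
We denote by $\mathcal S(\phi)$ the class of coherent lower probabilities that do so.

The inclusion $\supseteq$ in (1) always holds because $\phi$ is non-decreasing. Also, a probability $Q$ belongs to $\mathcal M(\phi[\underline P])$ if and only if $Q\ge\phi\circ\underline P$. Let us call $P$ a *centre* for $Q$ when
$$P\in\mathcal M(\underline P)\quad\text{and}\quad Q\ge\phi\circ P .$$
Then (1) says that every probability $Q\ge\phi\circ\underline P$ has a centre.

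**Theorem 3.1.** *Let $\mathcal X$ have at least four elements, and let $\phi$ be a transforming function (continuous at 1 if $\mathcal X$ is infinite).*

- *(i) $\mathcal S(\phi)\supseteq\mathsf{Mon}_2$ if and only if $\phi$ is convex.*
- *(ii) $\mathcal S(\phi)=\mathsf{Mon}_2$ if and only if $\phi$ is strictly convex.*
- *(iii) $\mathcal S(\phi)=\mathsf{Coh}$ if and only if either $\phi$ is trivial, or $|\mathcal X|=4$ and $\phi$ is a vertical barrier function.*

For instance, a coherent lower probability is 2-monotone precisely when it commutes strongly with the single function $\phi(t)=t^2$.

Three elementary facts about a convex transforming function will be needed.

- (C1) It is continuous on $[0,1)$.
- (C2) If $t<t'$ and $\phi(t')>0$, then $\phi(t)\le(t/t')\phi(t')<\phi(t')$.
- (C3) If an affine function $\ell$ satisfies $\phi\le\ell$ at both endpoints of an interval and $\phi=\ell$ at an interior point, then $\phi=\ell$ on the whole interval.

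## 4. Distorting 2-monotone lower probabilities

Our first result contains the positive parts of [13, Thms. 5.1, 6.1, 7.1]. It requires no positivity assumption and no restriction on the cardinality of $\mathcal X$.

**Theorem 4.1.** *Every 2-monotone lower probability commutes strongly with every convex transforming function.*

In [13] strong commutativity is obtained from minimax identities for distorting functions. These extend as well. Given a continuous concave function $k:[0,1]\to[0,\infty)$, define
$$d_k(Q,\underline P)=\inf\{\mu\ge0\mid \underline P(A)-Q(A)\le\mu\,k(\underline P(A))\ \ \forall A\in\mathcal A\},$$
with $\inf\emptyset=\infty$.

**Corollary 4.1.** *If $\underline P$ is 2-monotone, then $d_k(Q,\underline P)=\min_{P\in\mathcal M(\underline P)}d_k(Q,P)$ for every $Q\in\mathbb P(\mathcal X)$.*

The choices $k(t)=(1-b)t-a$, $k(t)=t$ and $k(t)=1-t$ recover the identities for $d_{\rm IVBM}$, $d_{\rm ILV}$ and $d_{\rm IPMM}$ in [13].

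Convexity cannot be relaxed, even if we only consider belief functions with nested focal events.

**Proposition 4.1.** *Let $|\mathcal X|\ge4$. If $\mathcal S(\phi)$ contains every belief function with at most three focal events, all of them nested, then $\phi$ is convex.*

On infinite spaces one may wish to keep to countably additive probabilities. This is possible under either of two assumptions, the second being one of the continuity conditions of Huber and Strassen [8].

**Proposition 4.2.** *Let $\mathcal A$ be a $\sigma$-algebra, $\underline P$ a 2-monotone lower probability and $\phi$ a continuous convex transforming function. Assume one of the following:*

- *(a) $\phi(t)>0$ for all $t>0$;*
- *(b) $\mathcal A$ is the Borel $\sigma$-algebra of a metric space, and $\underline P(G_n)\uparrow\underline P(G)$ whenever $G_n\uparrow G$ are open sets.*

*Then (1) also holds when all credal sets are restricted to their countably additive elements.*

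## 5. Distorting coherent lower probabilities

### 5.1. A necessary condition

The key to the converse statements is that a failure of 2-monotonicity forces $\phi$ to be affine on a specific interval. This holds on any space.

**Theorem 5.1.** *Let $\phi$ be a convex transforming function and $\underline P\in\mathcal S(\phi)$. Given events $C,D$, put*
$$p=\underline P(C\cap D),\qquad q=\underline P(C)+\underline P(D)-\underline P(C\cap D).$$
*If $q>\underline P(C\cup D)$ and $\phi(t)>0$ for all $t>p$, then $q\le 1$ and $\phi$ is affine on $[p,q]$.*

The following family of lower probabilities shows that the interval is optimal.

**Example 5.1.** Let $|\mathcal X|\ge4$, fix distinct points $x_1,x_2,x_3$, and take $0\le p<q\le1$ and $m=(p+q)/2$. For $u\in[p,m]$, let $\underline B_u$ be the belief function with mass $u$ on $\{x_1\}$, mass $m-u$ on each of $\{x_1,x_2\}$ and $\{x_1,x_3\}$, and the remaining mass on $\mathcal X$. Define $\underline P_{p,q}=\min\{\underline B_p,\underline B_m\}$, which is coherent as a minimum of coherent lower probabilities.

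All these functions vanish on the events that miss $x_1$. On an event $A\neq\mathcal X$ that contains $x_1$, their values are:

| Number of elements of $A\cap\{x_2,x_3\}$ | 0 | 1 | 2 |
|---|---|---|---|
| $\underline B_u(A)$ | $u$ | $m$ | $2m-u$ |
| $\underline P_{p,q}(A)$ | $p$ | $m$ | $m$ |

The events $C=\{x_1,x_2\}$ and $D=\{x_1,x_3\}$ show that $\underline P_{p,q}$ is not 2-monotone, and they produce the given $p$ and $q$ in Theorem 5.1. ♦

**Proposition 5.1.** *Let $|\mathcal X|\ge4$ and let $\phi$ be a convex transforming function. If $\phi$ is affine on $[p,q]$, then $\underline P_{p,q}\in\mathcal S(\phi)$. The converse holds when $\phi(t)>0$ for all $t>p$.*

### 5.2. A characterisation on finite spaces

**Definition 5.1.** Let $P\in\mathbb P(\mathcal X)$. Two non-nested events $C,D$ are *$\phi$-flat under $P$* if both of the following hold:

- $P(C\setminus D)=0$, or $P(D\setminus C)=0$, or $\phi$ is affine on $[P(C\cap D),P(C\cup D)]$;
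- $C\cup D\ne\mathcal X$, or $\phi(1)=1$.

A family of events is $\phi$-flat under $P$ if every non-nested pair in its closure under unions and intersections is.

**Lemma 5.1.** *If $\phi$ is a convex transforming function, then $\phi[P]$ is 2-monotone. Two non-nested events give equality in its supermodular inequality if and only if they are $\phi$-flat under $P$.*

**Theorem 5.2.** *Let $\mathcal X$ be finite, $\phi$ a convex transforming function and $\underline P$ coherent. Then $\underline P\in\mathcal S(\phi)$ if and only if for every gamble $f$ there are $P\in\mathcal M(\underline P)$ and a family $\mathcal C$ of events different from $\emptyset$ and $\mathcal X$ such that:*

- *(a) $f=c+\sum_{C\in\mathcal C}\lambda_CI_C$ for some $c\in\mathbb R$ and $\lambda_C>0$;*
- *(b) every $C\in\mathcal C$ satisfies $P(C)=\underline P(C)$ or $\phi(P(C))=0$;*
- *(c) $\mathcal C$ is $\phi$-flat under $P$.*

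For a 2-monotone $\underline P$, the chain of non-trivial upper level sets of $f$ does the job. In general, the criterion describes how far the family may depart from a chain. Since it uses only qualitative features of $\phi$, it allows us to compare different distortions.

**Corollary 5.1.** *Let $\mathcal X$ be finite and let $\phi,\chi$ be convex transforming functions. Assume that:*

- *(a) $\chi$ is affine on every closed interval on which $\phi$ is affine;*
- *(b) $\chi$ vanishes wherever $\phi$ does;*
- *(c) $\chi(1)=1$ if $\phi(1)=1$.*

*Then $\mathcal S(\phi)\subseteq\mathcal S(\chi)$. If $|\mathcal X|\ge4$ and $\phi,\chi$ are strictly increasing with $\phi(1)=\chi(1)=1$, this inclusion is equivalent to (a).*

## 6. Vertical barrier models

By Theorem 3.1(ii), 2-monotonicity is not necessary for strong commutativity with a vertical barrier function. On a finite space, the exact hypothesis for the whole family is that $\underline E$ coincides with the concave closure of $\underline P$ on the unit cube.

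**Proposition 6.1.** *Let $\mathcal X$ be finite and $\underline P$ coherent. The following are equivalent:*

- *(a) $\underline P$ commutes strongly with every vertical barrier function.*
- *(b) For every gamble $0\le g\le1$ there are weights $\lambda_C\ge0$, $C\subseteq\mathcal X$, with*
$$\sum_C\lambda_C=1,\qquad \sum_C\lambda_CI_C=g,\qquad \sum_C\lambda_C\underline P(C)=\underline E(g).$$

**Remark 6.1.** Let $\mathcal X$ be finite. By Corollary 5.1, all linear vacuous functions $(1-\delta)t$ with $0<\delta<1$ have the same class $\mathcal S$. Writing $y=Q/(1-\delta)$ and letting $\delta$ vary, we see that $\underline P$ lies in this class exactly when every measure $y\ge\underline P$ dominates an element of $\mathcal M(\underline P)$. This is the definition of a large core [16].

Condition (b) is automatic on four points.

**Proposition 6.2.** *If $|\mathcal X|=4$, every coherent lower probability commutes strongly with every vertical barrier function.*

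On larger spaces, strong commutativity can fail for every non-trivial choice of the parameters. This extends the negative parts of [13, Thms. 6.1, 7.1].

**Proposition 6.3.** *If $|\mathcal X|\ge5$ and $\phi_{(a,b)}$ is not trivial, then some lower envelope of two probabilities does not belong to $\mathcal S(\phi_{(a,b)})$.*

## 7. Conclusions

Table 1 shows how the class $\mathcal S(\phi)$ is placed for every transforming function.

**Table 1.** *The class $\mathcal S(\phi)$. "Strictly between" means $\mathsf{Mon}_2\subsetneq\mathcal S(\phi)\subsetneq\mathsf{Coh}$.*

| Transforming function | Four elements | Five or more elements |
|---|---|---|
| Not convex | does not contain $\mathsf{Mon}_2$ | does not contain $\mathsf{Mon}_2$ |
| Strictly convex | $\mathsf{Mon}_2$ | $\mathsf{Mon}_2$ |
| Non-trivial vertical barrier | $\mathsf{Coh}$ | strictly between |
| Trivial | $\mathsf{Coh}$ | $\mathsf{Coh}$ |
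| Any other convex function | strictly between | strictly between |

On spaces with at most three elements, coherence and 2-monotonicity coincide, so Theorem 4.1 covers all convex functions there. We have not classified the non-convex ones on those spaces.

Our results answer the question on infinite spaces raised in [13] as far as strong commutativity is concerned. Theorem 5.2 relies on finite linear programming, and we leave its extension to infinite spaces open. It would also be useful to study neighbourhoods that do not come from a transforming function, such as those based on the Kullback–Leibler divergence.

## References

[1] A. K. Biswas, T. Parthasarathy, J. A. M. Potters, and M. Voorneveld. "Large cores and exactness". *Games and Economic Behavior* 28 (1999), pp. 1–12.

[2] A. Bronevich. "On the closure of families of fuzzy measures under eventwise aggregations". *Fuzzy Sets and Systems* 153 (2005), pp. 45–70.

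[3] C. Corsato, R. Pelessoni, and P. Vicig. "Nearly-Linear uncertainty measures". *International Journal of Approximate Reasoning* 114 (2019), pp. 1–28.

[4] D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.

[5] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

[6] A. Frank. "An algorithm for submodular functions on graphs". *Annals of Discrete Mathematics* 16 (1982), pp. 97–120.

[7] M. Huang. "Partial comonotonicity and distortion riskmetrics". arXiv:2506.07472.

[8] P. J. Huber and V. Strassen. "Minimax tests and the Neyman–Pearson lemma for capacities". *The Annals of Statistics* 1 (1973), pp. 251–263.

[9] J. Kindler. "Sandwich theorems for set functions". *Journal of Mathematical Analysis and Applications* 133 (1988), pp. 529–542.

[10] E. Lehrer and R. Teper. "Sandwich games". *Mathematical Programming* (2015). DOI: 10.1007/s10107-014-0796-7.

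[11] P. Liu, T. Mao, and R. Wang. "Quantiles under ambiguity and risk sharing". arXiv:2412.19546.

[12] S. Moral. "Discounting imprecise probabilities". In: *The Mathematics of the Uncertain*. Springer, 2018.

[13] D. Nieto-Barba, I. Montes, and E. Miranda. "Distorting lower probabilities using common distortion models". *Proceedings of Machine Learning Research* 290 (2025), pp. 207–217.

[14] D. Nieto-Barba, I. Montes, and E. Miranda. "The Imprecise Total Variation Model and its connections with game theory" (2025). As reported in [13].

[15] L. S. Shapley. "Cores of convex games". *International Journal of Game Theory* 1 (1971), pp. 11–26.

[16] W. W. Sharkey. "Cooperative games with large cores". *International Journal of Game Theory* 11 (1982), pp. 175–182.

[17] Z. Van Oosten and R. Wang. "Aggregate then evaluate". arXiv:2512.03396.

[18] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

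[19] R. Wang and R. Zitikis. "An axiomatic foundation for the Expected Shortfall". *Management Science* 67 (2021), pp. 1413–1429.

## A. Proofs

Theorem 3.1 is proved last, since it combines the other results. We write $t^+=\max\{t,0\}$.

### Proof of Theorem 4.1

Let $\underline P$ be 2-monotone and let $Q\ge\phi\circ\underline P$ be a probability.

**Step 1.** We may assume that $\phi$ is continuous. If $\mathcal X$ is infinite, this follows from (C1) and Definition 3.1. If $\mathcal X$ is finite, let $\hat\phi$ interpolate $\phi$ linearly between the finitely many values of $\underline P$, which include 0 and 1. Then $\hat\phi$ is a continuous convex transforming function, with $\hat\phi\ge\phi$ and $\hat\phi\circ\underline P=\phi\circ\underline P$. Hence a centre for $Q$ with respect to $\hat\phi$ is also one with respect to $\phi$.

**Step 2.** For $u\in[0,1]$ let $\psi(u)=\max\{t\in[0,1]\mid\phi(t)\le u\}$. Then
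$$\phi(t)\le u\iff t\le\psi(u).$$
We have $\psi(1)=1$, and $\psi$ is concave because $\phi$ is convex. Therefore $\psi\circ Q$ is submodular.

Define $w(A)=\psi(Q(A))$ for $A\ne\emptyset$, and $w(\emptyset)=0$. For non-nested $C,D$, the only one of $C$, $D$, $C\cup D$, $C\cap D$ that can be empty is the intersection. Lowering the value at $\emptyset$ thus preserves submodularity, and $w$ is submodular. Moreover, $Q\ge\phi\circ\underline P$ gives $\underline P\le w$.

**Step 3.** For a finite subalgebra $\mathcal B\subseteq\mathcal A$, let $K_{\mathcal B}$ consist of the maps $P\in[0,1]^{\mathcal A}$ that are additive on $\mathcal B$ and satisfy $\underline P\le P\le w$ on $\mathcal B$. This set is closed. It is non-empty by the sandwich theorem, applied to the atoms of $\mathcal B$.

Finitely many finite subalgebras are always contained in a common one. By compactness of $[0,1]^{\mathcal A}$, some $P$ belongs to every $K_{\mathcal B}$. This $P$ is in $\mathcal M(\underline P)$ and satisfies $P\le\psi\circ Q$, that is, $\phi\circ P\le Q$. □

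### Proof of Corollary 4.1

For $\mu\ge0$, the function $\phi_\mu(t)=(t-\mu k(t))^+$ is continuous and convex, and $0\le\phi_\mu(t)\le t$. It attains its minimum at 0, so it is non-decreasing and hence a transforming function.

For any lower probability $\underline P'$, we have $d_k(Q,\underline P')\le\mu$ if and only if $Q\ge\phi_\mu\circ\underline P'$. By Theorem 4.1, $d_k(Q,\underline P)\le\mu$ if and only if $d_k(Q,P)\le\mu$ for some $P\in\mathcal M(\underline P)$. As $\mu$ is arbitrary, the claim follows. □

### Proof of Proposition 4.1

Fix distinct $x_1,\dots,x_4$ and $0\le p<q\le1$. Let $\underline P$ be the belief function with masses $p$, $q-p$ and $1-q$ on $\{x_1\}$, $\{x_1,x_2,x_3\}$ and $\mathcal X$, respectively. Let $Q$ assign to $x_1,\dots,x_4$ the masses
$$\phi(p),\qquad\frac{\phi(q)-\phi(p)}2,\qquad\frac{\phi(q)-\phi(p)}2,\qquad1-\phi(q).$$
Then $Q\ge\phi\circ\underline P$, so $Q$ has a centre $P$. It satisfies
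$$P(\{x_1,x_2\})+P(\{x_1,x_3\})=P(\{x_1\})+P(\{x_1,x_2,x_3\})\ge p+q .$$
Thus $P(\{x_1,x_i\})\ge(p+q)/2$ for some $i\in\{2,3\}$, whence
$$\phi\Big(\frac{p+q}2\Big)\le Q(\{x_1,x_i\})=\frac{\phi(p)+\phi(q)}2 .$$
So $\phi$ is bounded and midpoint convex, and therefore convex. □

### Proof of Proposition 4.2

Let $Q\ge\phi\circ\underline P$ be a countably additive probability, and let $P$ be a centre given by Theorem 4.1. We must find a countably additive centre.

(a) If $A_n\downarrow\emptyset$, then $\phi(P(A_n))\le Q(A_n)\to0$. This forces $P(A_n)\to0$, so $P$ itself is countably additive.

(b) Let $\overline P(A)=1-\underline P(A^c)$. Then $P\le\overline P$, and $\overline P(F_n)\downarrow\overline P(F)$ whenever $F_n\downarrow F$ are closed. If bounded continuous functions $f_n$ decrease pointwise to 0, then for every $\varepsilon>0$
$$P(f_n)\le\varepsilon+(\sup f_1)\,\overline P(\{f_n\ge\varepsilon\}),$$
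and the last term tends to 0. Hence $P(f_n)\to0$. By the Daniell–Stone theorem [5], there is a countably additive Borel probability $P'$ with $P'(f)=P(f)$ for all bounded continuous $f$.

Let $F\neq\emptyset$ be closed, and let $F_n$ be the set of points within distance $1/n$ of $F$. There is a continuous function between $I_F$ and $I_{F_n}$, so $P'(F)\le P(F_n)$. Therefore $P'(F)\le\overline P(F_n)$ and $\phi(P'(F))\le Q(F_n)$. Letting $n\to\infty$,
$$P'(F)\le\overline P(F),\qquad\phi(P'(F))\le Q(F).$$
A finite Borel measure on a metric space is inner regular with respect to closed sets [5]. Since $\overline P$ and $Q$ are monotone and $\phi$ is continuous, both inequalities extend to all Borel sets. Thus $P'$ is a centre for $Q$. □

### Proof of Theorem 5.1

Put $A=C\cap D$, $B=C\cup D$ and $r=\underline P(B)$. Since $r<q\le2r-p$, we have $p<r$.

**Step 1.** We select two elements of the credal set. The set $\{P\in\mathcal M(\underline P)\mid P(A)=p\}$ is compact, and it is non-empty by coherence. Let $P_1$ minimise $P(B)$ over this set, and write $q_1=P_1(B)$. Then
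$$q_1=P_1(C)+P_1(D)-p\ge q,$$
so $p<r<q\le q_1\le1$. Let also $P_2\in\mathcal M(\underline P)$ satisfy $P_2(B)=r$.

**Step 2.** We build an element of $\mathcal M(\phi[\underline P])$. Let $L$ interpolate $\phi$ linearly between the points $0,p,r,1$. As $\phi$ is convex and non-decreasing, $L\ge\phi$ and
$$L(t)=c_0t+c_1(t-p)^++c_2(t-r)^+$$
with $c_0,c_1,c_2\ge0$ (we take $c_0=0$ if $p=0$). Let $c_3=(1-\phi(1))/(1-r)\ge0$, and define
$$Q(E)=c_0P_1(E)+c_1P_1(E\setminus A)+(c_2+c_3)P_2(E\setminus B)\qquad\forall E\in\mathcal A.$$
This is a probability, because $Q(\mathcal X)=L(1)+1-\phi(1)=1$. For every event $E$,
$$P_1(E)\ge\underline P(E),\qquad P_1(E\setminus A)\ge(\underline P(E)-p)^+,\qquad P_2(E\setminus B)\ge(\underline P(E)-r)^+ .$$
Hence $Q\ge L\circ\underline P\ge\phi\circ\underline P$.

Let $\ell(t)=c_0t+c_1(t-p)$, the affine function that agrees with $\phi$ at $p$ and $r$. From the definition of $Q$,
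$$Q(A)=c_0p=\phi(p),\qquad Q(B)=\ell(q_1).$$

**Step 3.** Let $P$ be a centre for $Q$. Then $P(A)\ge p$ and $\phi(P(A))\le Q(A)=\phi(p)$. By (C2) and the hypothesis on $\phi$, this gives $P(A)=p$. The choice of $P_1$ now implies $P(B)\ge q_1$, and so
$$\phi(q_1)\le\phi(P(B))\le Q(B)=\ell(q_1).$$
Since also $\phi(p)=\ell(p)$ and $\phi(r)=\ell(r)$ with $p<r<q_1$, (C3) yields $\phi=\ell$ on $[p,q_1]\supseteq[p,q]$. □

### Proof of Proposition 5.1

The converse is Theorem 5.1. For the direct statement, let $\phi$ be affine on $[p,q]$ and let $Q\ge\phi\circ\underline P_{p,q}$. We claim that $Q\ge\phi\circ\underline B_u$ for some $u\in[p,m]$.

If $Q(\{x_1\})\ge\phi(m)$, we can take $u=m$. Otherwise $\phi(p)\le Q(\{x_1\})<\phi(m)$, so $Q(\{x_1\})=\phi(u)$ for some $u\in[p,m)$. We have $Q(\{x_1,x_i\})\ge\phi(m)$ for $i=2,3$, and therefore
$$Q(\{x_1,x_2,x_3\})\ge2\phi(m)-\phi(u)=\phi(2m-u),$$
because $u$, $m$ and $2m-u$ lie in $[p,q]$. This proves the claim.

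By Theorem 4.1, some probability $P\ge\underline B_u$ satisfies $Q\ge\phi\circ P$. As $\underline B_u\ge\underline P_{p,q}$, it is a centre for $Q$. □

### Proof of Lemma 5.1

Nested pairs trivially give equality. Let $C,D$ be non-nested, so that neither equals $\mathcal X$. Put $\alpha=P(C\cap D)$ and $\beta=P(C\cup D)$, and let $\ell$ be an affine function that agrees with $\phi$ at $\alpha$ and $\beta$. Since $P(C)+P(D)=\alpha+\beta$, the difference
$$\phi[P](C\cup D)+\phi[P](C\cap D)-\phi[P](C)-\phi[P](D)$$
equals
$$(\ell-\phi)(P(C))+(\ell-\phi)(P(D)),$$
plus the additional term $1-\phi(1)$ when $C\cup D=\mathcal X$. All these terms are non-negative.

If $P(C\setminus D)=0$ or $P(D\setminus C)=0$, then $\{P(C),P(D)\}=\{\alpha,\beta\}$ and the first two terms vanish. Otherwise $P(C),P(D)\in(\alpha,\beta)$, and by (C3) these terms vanish exactly when $\phi$ is affine on $[\alpha,\beta]$. □

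### Proof of Theorem 5.2

By (C2), for $P\in\mathcal M(\underline P)$ condition (b) is equivalent to
$$\phi(P(C))=\phi(\underline P(C))\quad\forall C\in\mathcal C.\tag{2}$$

**Necessity.** The set $\mathcal M(\phi[\underline P])$ is the non-empty polytope in $\mathbb R^{\mathcal X}$ defined by $Q(\mathcal X)=1$ and $Q(C)\ge\phi(\underline P(C))$ for $C\ne\emptyset,\mathcal X$. Non-negativity follows from the constraints on singletons.

Let $Q$ minimise $Q(f)$ over this polytope. Linear programming duality gives a representation (a) with $Q(C)=\phi(\underline P(C))$ for all $C\in\mathcal C$. Let $P$ be a centre for $Q$. For $C\in\mathcal C$,
$$\phi(\underline P(C))\le\phi(P(C))\le Q(C)=\phi(\underline P(C)).$$
Hence (2) holds and $Q=\phi[P]$ on $\mathcal C$.

Suppose that $Q$ and $\phi[P]$ agree on two events $C,D$. By Lemma 5.1,
$$Q(C)+Q(D)\le\phi[P](C\cup D)+\phi[P](C\cap D)\le Q(C\cup D)+Q(C\cap D)=Q(C)+Q(D).$$
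So they also agree on $C\cup D$ and $C\cap D$, and the pair gives equality in the supermodular inequality of $\phi[P]$. This applies to all pairs in the closure of $\mathcal C$ under unions and intersections, and Lemma 5.1 yields (c).

**Sufficiency.** The right-hand side of (1) is convex. Indeed, if $P_1,P_2$ are centres for $Q_1,Q_2$, then by convexity of $\phi$ any mixture of $P_1,P_2$ is a centre for the same mixture of $Q_1,Q_2$. It therefore suffices to find a centre for each vertex $Q^*$ of $\mathcal M(\phi[\underline P])$.

Choose a gamble $f$ whose expectation over this polytope is minimised only at $Q^*$, and take $P$, $\mathcal C$, $c$ and $\lambda$ as in the statement. Let $\mathcal L$ be the closure of $\mathcal C$ under unions and intersections.

We apply the standard uncrossing argument. Consider the non-negative weights $\lambda'$ on $\mathcal L$ for which the three sums
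$$\sum\lambda'_C,\qquad\sum\lambda'_CI_C,\qquad\sum\lambda'_C\,\phi[P](C)$$
are the same as for $\lambda$. They form a non-empty compact set, on which we maximise $\sum\lambda'_C|C|^2$. Suppose the support of a maximiser contained non-nested events $C,D$. Moving a small equal weight from $C$ and $D$ to $C\cup D$ and $C\cap D$ would preserve the three sums, the last one by (c) and Lemma 5.1. It would also strictly increase the objective. Hence the support is a chain.

By the chain property, some $Q\in\mathcal M(\phi[P])\subseteq\mathcal M(\phi[\underline P])$ agrees with $\phi[P]$ on this chain. Using (2),
$$Q(f)=c+\sum_{C\in\mathcal L}\lambda'_C\,\phi[P](C)=c+\sum_{C\in\mathcal C}\lambda_C\,\phi(\underline P(C))\le Q^*(f).$$
Thus $Q=Q^*$, and $P$ is a centre for $Q^*$. □

### Proof of Corollary 5.1

Under the three assumptions, any $P$ and $\mathcal C$ that satisfy the conditions of Theorem 5.2 for $\phi$ also satisfy them for $\chi$. This proves the inclusion.

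In the setting of the last statement, (b) and (c) are automatic, so (a) implies the inclusion. Conversely, assume the inclusion and let $\phi$ be affine on $[p,q]$ with $p<q$. By Proposition 5.1, $\underline P_{p,q}\in\mathcal S(\phi)\subseteq\mathcal S(\chi)$. By the converse part of the same proposition, $\chi$ is affine on $[p,q]$. □

### Proof of Proposition 6.1

**(b) ⇒ (a).** Let $Q\ge\phi_{(a,b)}\circ\underline P$, so that $Q(C)\ge b\underline P(C)+a$ for every event $C$. Averaging with the weights in (b) gives $Q(g)\ge b\underline E(g)+a$ for all $0\le g\le1$. That is,
$$\max_{0\le g\le1}\ \min_{P\in\mathcal M(\underline P)}\big(bP(g)-Q(g)\big)\le-a .$$
By the minimax theorem for bilinear functions on polytopes, a single $P\in\mathcal M(\underline P)$ satisfies $bP(g)+a\le Q(g)$ for all such $g$. Taking indicators and using $Q\ge0$, we see that $P$ is a centre for $Q$.

**(a) ⇒ (b).** Let $V$ be the maximum of $\sum_C\lambda_C\underline P(C)$ over the non-negative weights with $\sum_C\lambda_C=1$ and $\sum_C\lambda_CI_C=g$. Clearly $V\le\underline E(g)$. By linear programming duality, $V=s+y(g)$ for some real $s$ and some signed measure $y$ with
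$$s+y(C)\ge\underline P(C)\quad\forall C\subseteq\mathcal X.\tag{3}$$

We may assume $y\ge0$. To see this, let $N=\{x\mid y(\{x\})<0\}$ and replace $(s,y)$ by $(s+y(N),y^+)$. The left-hand side of (3) becomes $s+y(C\cup N)\ge\underline P(C\cup N)\ge\underline P(C)$. The value $s+y(g)$ does not increase, because $g\le1$.

From (3), $s\ge0$ and $s+y(\mathcal X)\ge1$. If $y=0$, then $V=s\ge1\ge\underline E(g)$. Otherwise put $b=1/y(\mathcal X)$, $a=-sb$ and $Q=by$. Then $a\le0$ and $a+b\le1$, and (3) gives $Q\ge\phi_{(a,b)}\circ\underline P$. A centre $P$ for $Q$ satisfies $P(C)\le s+y(C)$ for all $C$. Averaging with any admissible weights, we get $\underline E(g)\le P(g)\le s+y(g)=V$. □

### Proof of Proposition 6.2

We verify Proposition 6.1(b). Given $0\le g\le1$, let $P\in\mathcal M(\underline P)$ attain $\underline E(g)$. Let $\mathcal T$ consist of the events $C\ne\emptyset,\mathcal X$ with $P(C)=\underline P(C)$. By linear programming duality,
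$$g=c+\sum_{C\in\mathcal T}\lambda_CI_C,\qquad\lambda_C\ge0 .$$
Choose such a representation with $\sum\lambda_C$ minimal, and let $\mathcal C=\{C\in\mathcal T\mid\lambda_C>0\}$.

**Step 1.** Suppose that a sum of indicators of members of $\mathcal T$ equals a constant plus a positive multiple of $I_E$. Then $P$ minimises the probability of $E$ over $\mathcal M(\underline P)$. By coherence, either $E\in\mathcal T$ or $I_E$ is constant.

Now consider the following identities, where $\mathcal X=\{i,j,k,l\}$:
$$\begin{aligned}
I_C+I_D&=I_{C\cup D}&&\text{if }C\cap D=\emptyset,\\
I_C+I_D&=1+I_{C\cap D}&&\text{if }C\cup D=\mathcal X,\\
I_{\{i,j\}}+I_{\{i,k\}}+I_{\{j,k\}}&=2I_{\{i,j,k\}},\\
I_{\{k,l\}}+I_{\{j,l\}}+I_{\{i,l\}}&=1+2I_{\{l\}}.
\end{aligned}$$
If all the events on one of the left-hand sides belonged to $\mathcal C$, substituting a small multiple of that identity would decrease $\sum\lambda_C$. Hence $\mathcal C$ contains none of these four configurations. The list is invariant under taking complements, so neither does $\{C^c\mid C\in\mathcal C\}$.

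**Step 2.** A family of non-trivial events that avoids these configurations has a common point. Its members intersect pairwise, so this is clear if one of them is a singleton. Assume that none is.

The two-element members intersect pairwise and include no triangle, so they have a common point. If there is a three-element member $T$, then by the second identity every other member is a two-element subset of $T$. In either case the whole family has a common point.

**Step 3.** Applying Step 2 to $\mathcal C$ and to its complements, we find a point in every member of $\mathcal C$ and a point in none. Evaluating $g$ at these points gives $c+\sum\lambda_C\le1$ and $c\ge0$. Assign the weight $c$ to $\mathcal X$ and the weight $1-c-\sum\lambda_C$ to $\emptyset$. The resulting weights are as required, because
$$c+\sum_{C\in\mathcal C}\lambda_C\underline P(C)=P(g)=\underline E(g).\qquad\square$$

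### Proof of Proposition 6.3

Non-triviality means that $a+b>0$ and $(a,b)\ne(0,1)$. Put $s=-a/b\in[0,1)$. All measures below are concentrated on five points of $\mathcal X$, labelled $Y=\{1,\dots,5\}$. This includes every element of the credal sets we construct, so it suffices to consider events $E\subseteq Y$.

Let $U$ and $R$ be the uniform probabilities on $Y$ and on $\{1,2,3\}$, and let $\delta_5$ be the point mass at 5. Consider the signed measures of total mass zero
$$u_1=(-1,-1,1,1,0),\qquad u_2=(0,0,0,-1,1),$$
and let $h(E)=\min\{u_1(E),u_2(E)\}$. Note that $h(E)\le0$ for every $E\subseteq\{4,5\}$.

We have $I_{\{1,4,5\}}+I_{\{2,4,5\}}+I_{\{3,5\}}=I_Y+I_{\{4,5\}}+I_{\{5\}}$, and $h$ takes the values $0,0,1$ on the three events on the left. Hence every signed measure $z\ge h$ with $z(Y)=0$ satisfies
$$z(\{4,5\})+z(\{5\})\ge1.\tag{4}$$

**Case $a+b<1$.** Let $P_0=s\delta_5+(1-s)U$ and $Q=(a+b)U+(1-a-b)R$. Then
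$$Q(E)-bP_0(E)-a=(1-a-b)R(E)-a\,(1-\delta_5(E)).$$
This quantity is non-negative. It is positive unless $E\subseteq\{4,5\}$, and it is zero for $E=\{5\}$ and $E=\{4,5\}$.

For small $\varepsilon>0$, both $P_0+\varepsilon u_1$ and $P_0+\varepsilon u_2$ are probabilities, and their lower envelope $\underline P=P_0+\varepsilon h$ satisfies $Q\ge b\underline P+a$. Thus $Q\ge\phi_{(a,b)}\circ\underline P$.

Given $P\in\mathcal M(\underline P)$, apply (4) to $z=(P-P_0)/\varepsilon$. It yields $P(E)>P_0(E)$ for $E=\{5\}$ or for $E=\{4,5\}$. For that event $bP(E)+a>Q(E)$, so $Q$ has no centre.

**Case $a+b=1$.** Here $a<0$. Let $P_0=sR+(1-s)U$ and $Q=U$. Then
$$Q(E)-bP_0(E)-a=-a\,(1-R(E)),$$
which is non-negative and vanishes exactly when $Y\setminus E\subseteq\{4,5\}$.

For small $\varepsilon>0$, the lower envelope of the probabilities $P_0-\varepsilon u_1$ and $P_0-\varepsilon u_2$ is $\underline P(E)=P_0(E)+\varepsilon h(Y\setminus E)$, and again $Q\ge\phi_{(a,b)}\circ\underline P$.

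Given $P\in\mathcal M(\underline P)$, the signed measure $z=(P_0-P)/\varepsilon$ satisfies $z\ge h$. By (4), $P(E)>P_0(E)$ for $E=\{1,2,3\}$ or for $E=\{1,2,3,4\}$. For that event $bP(E)+a>Q(E)$, so $Q$ has no centre. □

### Proof of Theorem 3.1

(i) This is Theorem 4.1 together with Proposition 4.1.

(ii) Let $\phi$ be strictly convex. Then it is positive on $(0,1]$ and affine on no non-degenerate interval. By Theorem 5.1, no member of $\mathcal S(\phi)$ violates supermodularity, and by (i) we get $\mathcal S(\phi)=\mathsf{Mon}_2$.

Conversely, if $\mathcal S(\phi)=\mathsf{Mon}_2$, then $\phi$ is convex by (i). If it were affine on some $[p,q]$ with $p<q$, Proposition 5.1 would place $\underline P_{p,q}\notin\mathsf{Mon}_2$ in $\mathcal S(\phi)$. Hence $\phi$ is strictly convex.

(iii) Assume that $\mathcal S(\phi)=\mathsf{Coh}$ and that $\phi$ is not trivial. By (i), $\phi$ is convex. By (C1), its zero set is an interval $[0,s]$ with $s<1$. Since $\underline P_{s,1}\in\mathcal S(\phi)$, Proposition 5.1 shows that $\phi$ is affine on $[s,1]$. Therefore $\phi(t)=b(t-s)^+$ with $b>0$ and $b(1-s)=\phi(1)\le1$. This is the vertical barrier function with $a=-bs$, and Proposition 6.3 forces $|\mathcal X|=4$.

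For the converse, Proposition 6.2 covers the vertical barrier functions on four points. It remains to treat the trivial functions.

- If $\phi$ is the identity, each $Q\in\mathcal M(\underline P)$ is its own centre.
- If $\phi\equiv0$, any element of $\mathcal M(\underline P)$ is a centre for any $Q$.
- If $\phi$ vanishes on $[0,1)$ and $\phi(1)>0$, then $\mathcal X$ is finite by Definition 3.1. For each event choose an element of $\mathcal M(\underline P)$ that attains its lower probability, and let $P$ be the average of these. Then $P(A)=1$ if and only if $\underline P(A)=1$, so $\phi\circ P=\phi\circ\underline P$. Thus $P$ is a centre for every $Q\ge\phi\circ\underline P$. □
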